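\documentclass[10pt]{siamltex}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Srand}{{\sc Srand}}
\newcommand{\R}{\mathbb{R}}

\title{Convergence of a spectral residual method for nonlinear systems: a short proof and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral residual method \Srand{} always generates convergent iterates, but their limit need not solve the given nonlinear system. Meli, Morini, Porcelli and Sgattoni found conditions on the steplengths and on the Jacobian under which it does. We give a short, self-contained proof of their result. A trial stepsize is kept fixed, the inequality that rejects it is carried to the limit point by continuity, and one derivative is taken there. The argument treats definite and indefinite Jacobians together, removes one of the two conditions on the steplengths, and gives the best constant in the other.
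\end{abstract}

\section{Introduction}
We are concerned with the convergence of a derivative-free method for the nonlinear system
\begin{equation}\label{ns}
F(x)=0,
\end{equation}
where $F:\R^n\to\R^n$ has a continuous Jacobian $J$. The spectral residual methods of \cite{Sane,Dfsane} move from $x_k$ along $\pm\beta_kF(x_k)$, with a scalar $\beta_k$ modelled on the steplengths of Barzilai and Borwein \cite{BB}. In the \Srand{} method, which is the unconstrained spectral version of an algorithm of Morini, Porcelli and Toint \cite{MPT}, this step is shortened by a factor $\gamma$ until it passes an approximate norm descent test of the type proposed in \cite{LF}.

The iterates of \Srand{} converge to a point $x^*$ \cite{MPT}, and the question is whether $x^*$ solves \eqref{ns}. A criterion involving the condition number of the symmetric part of $J(x^*)$ appears in \cite{MPT}. The main convergence result of Meli, Morini, Porcelli and Sgattoni \cite[Theorem 5.3]{MMPS} covers general steplengths and both Barzilai--Borwein choices when that symmetric part is positive definite. Its companion \cite[Theorem 5.4]{MMPS} covers the indefinite case. Their proof expands $\|F(x_{k+1})\|^2$ with an integral remainder, estimates the remainder through spectral bounds on a ball around $x^*$, and solves a quadratic inequality to bound $\gamma$ from below. The argument is then revisited for the second Barzilai--Borwein steplength and for the indefinite case.

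A second line of analysis, classical for the Armijo rule, examines rejected steps. For linesearches whose decrease term is quadratic in $\gamma$ it gives $F(x^*)^TJ(x^*)F(x^*)=0$, see \cite{Dfsane} and \cite[Lemma 3.2]{BM}. One follows the last rejected value of $\gamma$, which changes with $k$, applies the Mean Value Theorem, and uses continuity of the derivative at the intermediate points. Papini, Porcelli and Sgattoni \cite{PPS} reached a conclusion of this kind for a variant of \Srand{} with a modified linesearch. These results concern other algorithms, and their conclusion is false for \Srand{} itself, as Section \ref{sec:ex} shows.

Our contribution is a proof of both theorems of \cite{MMPS} that also examines rejected steps, but keeps $\gamma$ fixed while $k\to\infty$. Fixing a stepsize and appealing to continuity is a familiar device in the study of Armijo-type methods, see e.g.\ \cite{Polak}. Here it reduces the analysis of the linesearch to the definition of the derivative of one function of one variable. No remainder estimate, intermediate point or quadratic inequality is needed, and the analysis is the same for every steplength rule and every Jacobian. The auxiliary facts in Sections \ref{sec:prel} and \ref{sec:step} come from \cite{MPT,MMPS} and are proved again here, so that no result of those papers is assumed.

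Section \ref{sec:prel} describes the method. Section \ref{sec:step} bounds the two spectral steplengths, and Section \ref{sec:line} contains the key lemma on the linesearch. The convergence theorem is proved in Section \ref{sec:conv}. Section \ref{sec:ex} shows that its threshold is sharp, and Section \ref{sec:concl} concludes.

\subsection{Notations}
Norms are Euclidean for vectors and spectral for matrices, and $\kappa(\cdot)$ is the associated condition number. For a square matrix $A$ and a vector $p\neq0$ we write
\[
A_S=\tfrac12(A+A^T),\qquad q(A,p)=\frac{p^TAp}{p^Tp}=q(A_S,p).
\]
We abbreviate $F_k=F(x_k)$, $F_*=F(x^*)$, $J_*=J(x^*)$ and $S=(J_*)_S$.

\section{Preliminaries}\label{sec:prel}
The parameters of \Srand{} are $\rho,\sigma\in(0,1)$, two bounds $0<\beta_{\min}<\beta_{\max}$, and positive numbers $\eta_k$ with $\sum_k\eta_k<\eta<\infty$. A trial step $p=\pm\gamma\beta_kF_k$ is judged by the tests
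\begin{align}
\|F(x_k+p)\|&\le\big(1-\rho(1+\gamma)\big)\|F_k\|,\label{lin1}\\
\|F(x_k+p)\|&\le(1+\eta_k-\rho\gamma)\|F_k\|.\label{lin2}
\end{align}
Starting from any $x_0\in\R^n$, the method runs as follows \cite[Algorithm 5.1]{MMPS}.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
{\bf Algorithm 2.1: iteration $k$ of \Srand}
\begin{enumerate}
\item Stop if $F_k=0$. Otherwise pick $\beta_k$ with $\beta_{\min}\le|\beta_k|\le\beta_{\max}$ (and $\beta_0>0$).
\item Try $\gamma=1,\sigma,\sigma^2,\dots$ in turn. For each value, submit $-\gamma\beta_kF_k$ and $+\gamma\beta_kF_k$, in this order, first to \eqref{lin1} and then to \eqref{lin2}.
\item Let $p_k$ be the first step that passes a test and $\gamma_k$ the corresponding value of $\gamma$. Put $x_{k+1}=x_k+p_k$.
\end{enumerate}}}
\end{center}

Step 2 is finite because $F$ is continuous and $\eta_k>0$, so that \eqref{lin2} holds for all small $\gamma$. If the method stops, it has solved \eqref{ns}. We therefore make the following assumption throughout.

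\begin{assumption}
$F$ is continuously differentiable on $\R^n$, and \Srand{} generates an infinite sequence $\{x_k\}$. In particular, $F_k\ne0$ for all $k$.
\end{assumption}

The next lemma and its proof are from \cite{MPT}.

\begin{lemma}\label{lem:conv}
The sequence $\{x_k\}$ converges to a point $x^*$.
\end{lemma}

\begin{proof}
Since \eqref{lin1} implies \eqref{lin2}, we have
\[
\|F_{k+1}\|+\rho\gamma_k\|F_k\|\le(1+\eta_k)\|F_k\|\qquad\mbox{for all }k.
\]
Hence $\|F_k\|\le e^\eta\|F_0\|$, and summation gives $\rho\sum_k\gamma_k\|F_k\|\le(1+\eta e^\eta)\|F_0\|$. As $\|p_k\|\le\beta_{\max}\gamma_k\|F_k\|$, the series $\sum_kp_k$ converges absolutely.
\end{proof}

With $y_k=F_{k+1}-F_k$, the two spectral choices for $\beta_k$ are
\[
\beta_{k,1}=\frac{p_{k-1}^Tp_{k-1}}{p_{k-1}^Ty_{k-1}},\qquad
\beta_{k,2}=\frac{p_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}}.
\]
Either may be taken in Step 1 when it is defined and its modulus lies in $[\beta_{\min},\beta_{\max}]$. The convergence conditions involve the average Jacobian and its Rayleigh quotient,
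\[
G_k=\int_0^1J(x_k+tp_k)\,dt,\qquad q_k=q\big((G_k)_S,F_k\big)=q(G_k,F_k).
\]
Note that $y_k=G_kp_k$, and that $G_k\to J_*$ by Lemma \ref{lem:conv} and the continuity of $J$.

\section{Asymptotic analysis of the steplengths $\beta_{k,1}$ and $\beta_{k,2}$}\label{sec:step}
The step $p_k$ is a nonzero multiple of the unit vector $u_k=F_k/\|F_k\|$. Therefore
\begin{equation}\label{bb}
q_k=u_k^TG_ku_k,\qquad
\beta_{k+1,1}=\frac1{q_k},\qquad
\beta_{k+1,2}=\frac{q_k}{\|G_ku_k\|^2},
\end{equation}
and both steplengths are defined whenever $q_k\neq0$. These are the formulas of \cite[Lemma 3.3]{MMPS}. The following bounds are a limiting form of part of \cite[Lemma 3.4]{MMPS}.

\begin{lemma}\label{lem:bb}
Suppose that $S$ is positive definite, with smallest eigenvalue $m$ and largest eigenvalue $M$. Then
\[
\liminf_{k\to\infty}q_k\ge m,\qquad
\liminf_{k\to\infty}\beta_{k,1}\ge\frac1M,\qquad
\liminf_{k\to\infty}\beta_{k,2}\ge\frac{m}{\|J_*\|^2}.
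\]
If $J_*$ is symmetric, then also $\liminf_{k\to\infty}\beta_{k,2}\ge1/M$.
\end{lemma}

\begin{proof}
Each lower limit is attained along a subsequence on which $u_k$ tends to a unit vector $u$. Since $G_k\to J_*$, the three quantities in \eqref{bb} then tend to
\[
u^TSu,\qquad\frac1{u^TSu},\qquad\frac{u^TSu}{\|J_*u\|^2}.
\]
Now use $m\le u^TSu\le M$ and $\|J_*u\|\le\|J_*\|$. (The bound on $q_k$ shows that both steplengths are eventually defined.) If $J_*=S$, use $\|Su\|^2\le M\,u^TSu$.
\end{proof}

\section{On the behaviour of the linesearch at the limit point}\label{sec:line}
We now show that the limit can fail to be a solution only if the steplengths are short in relation to $q(J_*,F_*)$. The rule that produces $\beta_k$ plays no role.

\begin{lemma}\label{lem:key}
Let $b=\limsup_{k\to\infty}|\beta_k|$. If $F_*\ne0$, then $b\,|q(J_*,F_*)|\le\rho$.
\end{lemma}

\begin{proof}
Since $\gamma_k\beta_{\min}\|F_k\|\le\|x_{k+1}-x_k\|\to0$ and $F_k\to F_*\ne0$, we have $\gamma_k\to0$. Fix $\gamma\in\{1,\sigma,\sigma^2,\dots\}$. For all large $k$ we have $\gamma_k<\gamma$, so both trial steps for this $\gamma$ failed \eqref{lin2}, and thus
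\[
\big\|F\big(x_k\pm\gamma|\beta_k|F_k\big)\big\|>(1-\rho\gamma)\|F_k\|.
\]
Letting $k\to\infty$ along a subsequence with $|\beta_k|\to b$, we obtain
\[
\varphi(\pm\gamma b)\ge1-\rho\gamma,\qquad\mbox{where}\quad
\varphi(t)=\frac{\|F(x^*+tF_*)\|}{\|F_*\|}.
\]
Here $\varphi(0)=1$ and, by the chain rule, $\varphi'(0)=q(J_*,F_*)$. Subtract $1$, divide by $\gamma$, and let $\gamma\to0$ through the powers of $\sigma$. This gives $\pm\, b\,q(J_*,F_*)\ge-\rho$ for both signs.
\end{proof}

\begin{remark}
Lemmas \ref{lem:conv} and \ref{lem:key} use only that $F$ is continuous, and differentiable at the single point $x^*$.
\end{remark}

\section{Convergence of the spectral residual approximate norm descent method}\label{sec:conv}
The following statement contains Theorems 5.3 and 5.4 of \cite{MMPS}.

\begin{theorem}\label{thm:main}
Let $x^*$ be the limit of the sequence generated by \Srand.
\begin{description}
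\item{\rm(i)} Whatever the steplengths and the matrix $J_*$, we have $F(x^*)=0$ provided that
\begin{equation}\label{sharp}
\limsup_{k\to\infty}|\beta_kq_k|>\rho.
\end{equation}
\item{\rm(ii)} Let $S$ be positive definite, and take any $\omega_1\in(0,1]$ and $\omega_2\in\big(0,\|S\|/\|J_*\|\big]$. Then
\begin{equation}\label{old}
\beta_kq_k>\tfrac32\rho\qquad\mbox{for all large }k,
\end{equation}
and hence $F(x^*)=0$, in each of the following cases:
\begin{enumerate}
\item eventually $\beta_k=\beta_{k,1}$, and $\kappa(S)<2\omega_1/(3\rho)$;
\item eventually $\beta_k=\beta_{k,2}$, and $\kappa(S)<\omega_2\sqrt{2/(3\rho)}$;
\item eventually $\beta_k\in\{\beta_{k,1},\beta_{k,2}\}$, the matrix $J_*$ is symmetric, and $\kappa(J_*)<2\omega_1/(3\rho)$.
\end{enumerate}
\end{description}
\end{theorem}

\begin{proof}
(i) If $F_*\ne0$, then $q_k=q(G_k,F_k)\to q(J_*,F_*)$. By Lemma \ref{lem:key},
\[
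\limsup_{k\to\infty}|\beta_kq_k|=b\,|q(J_*,F_*)|\le\rho,
\]
which contradicts \eqref{sharp}.

(ii) We have $\|S\|=M$ and $\kappa(S)=M/m$. By Lemma \ref{lem:bb}, $\liminf_k\beta_kq_k$ is at least $1/\kappa(S)$ in Items 1 and 3, and at least $m^2/\|J_*\|^2\ge\omega_2^2/\kappa(S)^2$ in Item 2. In each case the hypothesis on the condition number makes this bound larger than $\frac32\rho$.
\end{proof}

Let us match this with the original statements. Theorem 5.3 of \cite{MMPS} assumes that $S$ is positive definite and makes three assertions. The first is that $F(x^*)=0$ if \eqref{old} holds and, for some $\nu>0$ and $\epsilon\in(0,1)$, eventually
\begin{equation}\label{extra}
\nu\ge\beta_k>\frac{\rho}{(1+\epsilon)\|J_*\|}.
\end{equation}
The second is that \eqref{extra} can be omitted when $\beta_k\in\{\beta_{k,1},\beta_{k,2}\}$. Both follow from (i), which shows that \eqref{extra} can always be omitted. The third is (ii) for some $\omega_1,\omega_2\in(0,1)$, with $J$ symmetric in Item 3. Our ranges contain every $\omega_1\in(0,1)$, as well as the value $\omega_2=\frac{(1-\epsilon)\|S\|}{(1+\epsilon)\|J_*\|}$ produced by the proof in \cite{MMPS}.

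Theorem 5.4 of \cite{MMPS} asserts that $F(x^*)=0$ if $S$ is indefinite, $J_*$ is nonsingular, and \eqref{old} and \eqref{extra} hold for $|\beta_kq_k|$ and $|\beta_k|$. This too is a special case of (i).

The proof of both results is now complete. The same lemmas give more if one wants only $F(x^*)=0$ and not \eqref{old}. In particular, no bound on the condition number is needed for $\beta_{k,1}$.

\begin{corollary}\label{cor}
We have $F(x^*)=0$ in each of the following cases:
\begin{description}
\item{\rm(a)} $\beta_k=\beta_{k,1}$ for infinitely many $k$;
\item{\rm(b)} $\beta_k=\beta_{k,2}$ for infinitely many $k$, and the smallest eigenvalue $m$ of $S$ satisfies $m>\sqrt\rho\,\|J_*\|$.
\end{description}
\end{corollary}

\begin{proof}
(a) By \eqref{bb}, $\beta_kq_{k-1}=1$ infinitely often. If $F_*\ne0$, this gives $b\,|q(J_*,F_*)|\ge1>\rho$, contrary to Lemma \ref{lem:key}.

(b) Lemma \ref{lem:bb} gives $\limsup_k\beta_kq_k\ge m^2/\|J_*\|^2>\rho$, so \eqref{sharp} holds.
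\end{proof}

\section{Sharpness of the threshold}\label{sec:ex}
The strict inequalities in \eqref{sharp} and in Corollary \ref{cor}(b) cannot be relaxed, even for linear systems in the plane. Given $\rho\in(0,1)$, let
\[
F(x)=Ax,\qquad A=\begin{pmatrix}1&-s\\ s&1\end{pmatrix},\qquad s=\sqrt{1/\rho-1}.
\]
Then $S=I$ and $\|Au\|^2=1/\rho$ for every unit vector $u$. By \eqref{bb}, $q_k=1$ and $\beta_{k,2}=\rho$. Take $x_0\ne0$, $\beta_0=\rho\in[\beta_{\min},\beta_{\max}]$ and $\beta_k=\beta_{k,2}$ for $k\ge1$. Let $\eta_k$ decay geometrically, as it does in the experiments of \cite{MMPS}. We have $\beta_kq_k=\rho$ for all $k$, and $m=1=\sqrt\rho\,\|A\|$.

The matrix $I\pm\gamma_k\rho A$ is a multiple of a rotation, so for either sign of the step
\begin{equation}\label{rot}
\frac{\|F_{k+1}\|^2}{\|F_k\|^2}=(1\pm\rho\gamma_k)^2+\rho^2s^2\gamma_k^2
\ge(1-\rho\gamma_k)^2+\rho(1-\rho)\gamma_k^2.
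\end{equation}
By \eqref{lin2}, the left-hand side is at most $(1-\rho\gamma_k)^2+2\eta_k+\eta_k^2$. Thus $\rho(1-\rho)\gamma_k^2\le2\eta_k+\eta_k^2$, and $\sum_k\gamma_k<\infty$. Using \eqref{rot} again,
\[
\|F_*\|\ge\|F_0\|\prod_{k=0}^\infty(1-\rho\gamma_k)>0.
\]
The limit is therefore not a solution, and $F_*^TJ_*F_*=\|F_*\|^2\ne0$. Since $\kappa(S)=1$ and $\rho$ is arbitrary, the example also shows that $\omega_2$ in Theorem \ref{thm:main} cannot be replaced by an absolute positive constant.

\section{Conclusions}\label{sec:concl}
If \Srand{} converges to a point that is not a solution, every fixed trial stepsize is eventually rejected. Reading these rejections at the limit point gives the inequality of Lemma \ref{lem:key}. This inequality yields the convergence theorems of \cite{MMPS} in the definite and indefinite cases at once, without condition \eqref{extra} and with the optimal threshold $\rho$ in place of $\frac32\rho$.

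\end{document}
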